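# Approximating the Complete MDL Mixture in Polynomial Time, and the Limits of Doing So

Claude

*Autonomous unpublished manuscript*

## Abstract

Running stochastic gradient descent (SGD) on all $2^k$ subsets of $k$ features, and mixing the predictions, gives logistic loss within $k\log 2$ of the best run. We determine, up to one logarithmic factor and under a standard hardness assumption, how much of this guarantee survives in polynomial time. Over $T$ rounds with step size $T^{-1/2}$, the regret bound of a run has order $\sqrt T$. For every $\epsilon>0$, a polynomial-time algorithm is given whose loss exceeds the *actual loss* of every run with bounded log-odds by at most $\epsilon\sqrt T+(k\log T)^{O(1/\epsilon)}$. This holds on every data sequence, and also against all per-feature step sizes up to $T^{-1/2}$. For $T=k^D$ with large $D$, the excess is $O(\sqrt T/D)$. If noisy sparse parities are pseudorandom, every polynomial-time algorithm has excess $\Omega(\sqrt T/D^2)$. Unconditionally, matching the complete mixture requires $2^{\Omega(k)}$ bits of memory.

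**Keywords:** Minimum Description Length (MDL), online learning, feature selection, computational lower bounds

## 1. Introduction and Overview

The *Minimum Description Length (MDL)* principle (Rissanen, 1984; Grünwald, 2007) scores a set of features by the length of the code it provides for the labels. The cumulative log loss of an online learner is such a length. Shamir (2015) therefore proposed competing with the loss a base learner would have incurred on the best feature subset. His *complete MDL mixture* does so by running $2^k$ learners. He also gave a per-feature algorithm, and argued that its excess loss is negligible relative to the best learner's regret when certain scores grow fast enough. We ask whether any efficient algorithm has negligible excess on all data.

Bounds against fixed weight vectors (e.g., Foster et al., 2018) do not answer this, since SGD can beat every fixed vector by $\Omega(T)$ on changing data. Dynamic regret bounds on bounded domains (Baby and Wang, 2021) apply to a run's path, whose length is at most $\sqrt T$. They give excess of order $T^{2/3}$, which exceeds the run's own regret bound.

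The closest framework is *competing with strategies* (Han et al., 2013), which names gradient descent methods as a direction for further work. Koolen et al. (2014) compete with the best scalar learning rate of Hedge. Methods that adapt per-feature step sizes (Sutton, 1992; Zhang et al., 2026) have, to our knowledge, no guarantee against the cumulative loss of the best counterfactual run on arbitrary data.

We prove three results.

1. In polynomial time, the excess can be made an arbitrarily small fraction of the base regret bound, with no growth condition (Theorem 1).
2. Under a hardness assumption, the rate at which this fraction vanishes is optimal up to a square (Theorem 4).
3. Unconditionally, any algorithm with the complete mixture's guarantee needs exponential memory (Theorem 5).

The algorithm rests on an approximate inverse of the SGD feedback loop that has low degree in the selector. Its error does not depend on the dimension. Three known ideas are combined with this inverse:

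- driving a filter by one's own residuals, as in pseudolinear regression (Ljung and Söderström, 1983);
- lifting a family of filters to a linear class (Anava et al., 2013);
- defensive forecasting (Vovk et al., 2005).

The lower bounds make SGD compute a hard function of its selector. Chatziafratis et al. (2019) showed that online gradient descent can encode computations. Here the run must also *predict better than a fair coin* while it computes, with a smooth loss and arbitrarily small steps. Unlike the hardness result of Foster et al. (2016), ours lets the learner see and use all features.

**Paper Outline:** Section 2 sets up the problem, and Section 3 describes the algorithm. Section 4 bounds its loss. Section 5 gives the lower bounds. Full proofs are in the appendices.

## 2. Problem Formulation, Background, and Notation

In round $t\le T$, an algorithm $\mathcal A$ sees $\mathbf a_t\in\mathbb R^k$ with $\|\mathbf a_t\|_1\le1$ and predicts a probability $p_t$. It then sees $y_t\in\{0,1\}$ and pays $-y_t\log p_t-(1-y_t)\log(1-p_t)$. Its total loss is $\mathcal L(\mathcal A)$. Throughout, $T\ge3$, and $\sigma(\theta)\triangleq1/(1+e^{-\theta})$.

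Fix a step size $\eta\in(0,1]$. The *run* of a selector $\mathbf s\in[0,1]^k$ starts at $\mathbf x_1=\mathbf 0$ and predicts $\sigma(\theta_t)$, where
$$\theta_t=\mathbf a_t\cdot\mathbf x_t,\qquad \mathbf x_{t+1}=\mathbf x_t+\eta\,(y_t-\sigma(\theta_t))\,\mathrm{Diag}(\mathbf s)\,\mathbf a_t. \tag{1}$$
Its loss is $\mathcal L(\mathbf s)$. Binary selectors are feature subsets, and fractional ones are per-feature step sizes. For binary $\mathbf s$, the usual regret bound against $\mathbf x^*$ supported on $\mathbf s$ is $\|\mathbf x^*\|^2/(2\eta)+\eta T/2$. Thus $\eta T$ is the scale against which an excess should be negligible.

Let $\mathcal S_B$ be the data-dependent set of selectors with $\max_t|\theta_t|\le B$. It always contains $\mathbf 0$. The *worst-case excess* of a possibly randomized algorithm is
$$\mathcal E(\mathcal A)\triangleq\sup_{\text{sequences}}\Big\{\mathbb E\,\mathcal L(\mathcal A)-\min_{\mathbf s\in\{0,1\}^k}\mathcal L(\mathbf s)\Big\}.$$
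The uniform Bayesian mixture of the $2^k$ runs has $\mathcal E\le k\log2$ (Shamir, 2015, Proposition 1).

For a matrix $X$, we write $X_t$ for row $t$, $\|X\|$ for the operator norm, and $\|X\|_F$ for the Frobenius norm.

## 3. The Low-Degree Mixture Algorithm

Time is split into epochs of $N$ rounds, and rounds are numbered within an epoch. From the algorithm's own predictions, define
$$r_t=y_t-p_t,\qquad h_t=p_t(1-p_t),\qquad\hat\theta_t=\sigma^{-1}(p_t),\qquad H=\mathrm{Diag}(\sqrt{h_t}).$$
Let $A$ have rows $\mathbf a_t$, and put $K_{tu}=\eta\,\mathbf a_t^\top\mathrm{Diag}(\mathbf s)\,\mathbf a_u\,1[u<t]$.

Suppose a run enters the epoch with weights $\mathbf c$. Linearizing (1) around the algorithm's predictions gives
$$(I+KH^2)(\boldsymbol\theta-\hat{\boldsymbol\theta})\approx A\mathbf c+K\mathbf r-\hat{\boldsymbol\theta}.$$
The inverse of $I+KH^2$ has degree up to $N-1$ in $\mathbf s$. We replace it by a matrix of degree $2d$.

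### 3.1 A Low-Degree Inverse

Factor $HKH=UV$, with inner index $(u,i)\in[N]\times[k]$, by
$$U_{t,(u,i)}=\eta\sqrt{h_t}\,a_{ti}\sqrt{|a_{ui}|}\,1[u<t],\qquad V_{(u,i),u}=s_i\sqrt{h_u}\,\mathrm{sgn}(a_{ui})\sqrt{|a_{ui}|}.$$
All other entries of $V$ are zero. Only $V$ depends on $\mathbf s$. For a block matrix $Z=[R,W]$, define
$$E(Z)=I-R-WV,\qquad\Gamma(Z)=\|E(Z)\|_F^2+d^{-2}\|W\|_F^2.$$
Let $\Pi$ be the Euclidean projection onto the affine space
$$\mathcal Z=\{[R,RU]:R\text{ is unit lower triangular}\}.$$
Starting from $Z_{-1}=Z_0=\Pi[I,0]$, take $d$ accelerated gradient steps
$$\hat Z_j=Z_j+\mu_j(Z_j-Z_{j-1}),\qquad Z_{j+1}=\Pi\big(\hat Z_j-\tfrac16\nabla\Gamma(\hat Z_j)\big), \tag{2}$$
where $\mu_j\in[0,1]$ are the fixed momentum weights of FISTA (Beck and Teboulle, 2009). Define strictly lower triangular matrices $\Lambda$ and $F$ by
$$Z_d=[\,I-H\Lambda H,\ \cdot\ ],\qquad F=\Lambda+\Lambda H^2K-K.$$
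Then $E(Z_d)=HFH$ and $(I-\Lambda H^2)(I+KH^2)=I-FH^2$.

The iteration is performed with $\mathbf s$ as a formal variable. Since $\Pi$ does not involve $\mathbf s$, each step raises the degree by at most two. The rows evolve separately, and row $t$ of $Z_j-[I,0]$ is linear in $U_t$. Hence $\Lambda_t$ and $F_t$ depend only on $\mathbf a_1,\dots,\mathbf a_t$ and $h_1,\dots,h_{t-1}$. They are available before $p_t$ is chosen.

### 3.2 Mixing over Tests

A *test* is a sequence of polynomials in $(\mathbf s,\mathbf c)$, one per round, which may depend on $p_t$. We use three kinds.

- **(T1)** For each epoch, $\phi_t=\big[(I-\Lambda H^2)(A\mathbf c+K\mathbf r-\hat{\boldsymbol\theta})\big]_t$, and also $(1-2p_t)\phi_t^2$.
- **(T2)** For each epoch and each $u$, the sequences $t\mapsto\Lambda_{tu}$ and $t\mapsto F_{tu}$.
- **(T3)** A single test spanning all epochs, given in each by
$$\psi_t=\sum_{u<t}h_uF_{tu}\Big((1-2p_t)F_{tu}+2\sum_{t'<t}r_{t'}F_{t'u}\Big).$$

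Tests of the first two kinds are zero outside their epoch. There are at most $5T$ tests, each of degree at most $4d+2$. Write $\Phi_t(p)$ for a test's coefficient vector when $p_t=p$. For $p\in[1/T,1-1/T]$, its norm and Lipschitz constant are $(kT)^{O(d)}$. Set $G=(kT)^{C_0d}$ for a large absolute constant $C_0$.

Each test bets on the residuals using the online Newton step (Hazan et al., 2007), with the slab projection of Luo et al. (2016). The prediction keeps the total wealth from growing.

**Algorithm 1** Low-Degree Mixture (LDM)

1. For each test, set $w\leftarrow1$, $\mathbf v\leftarrow\mathbf 0$, $M\leftarrow G^{-2}I$. Repeat Steps 2–7 in every round.
2. Observe $\mathbf a_t$ and compute $\Phi_t(\cdot)$ for every test.
3. Let a test's stake $b(p)$ be $\mathbf v\cdot\Phi_t(p)$ clipped to $[-\frac12,\frac12]$. Let $g(p)$ be the $w$-weighted average stake.
4. Play $p_t\in[1/T,1-1/T]$ with $(y-p_t)g(p_t)\le1/T$ for both $y\in\{0,1\}$. Observe $y_t$.
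5. For each test, put $\Phi=\Phi_t(p_t)$ and $\zeta_t=r_tb(p_t)$. Project $\mathbf v$, in the $M$-norm, onto $\{|\mathbf v\cdot\Phi|\le\frac12\}$.
6. Set $w\leftarrow w(1+\zeta_t)$ and $M\leftarrow M+2r_t^2\Phi\Phi^\top$.
7. Set $\mathbf v\leftarrow\mathbf v+(1-2\zeta_t)\,r_tM^{-1}\Phi$.

In Step 4, the left endpoint works if $g\le0$ there, and the right endpoint works if $g\ge0$ there. Otherwise $g$ changes sign, and bisection finds $|g(p_t)|\le1/T$. Only $O(1/T)$ accuracy in $g$ is needed.

## 4. Analysis and Loss Bounds

**Theorem 1** *There are absolute constants $C_1,C$ with the following property. Let $d\ge1$ be an integer, $B\ge1$, and $Q\triangleq B(2k\log T)^d$. Suppose $\min\{\eta T,1/\eta\}\ge Q^C$. Then Algorithm 1 with $N=\lceil Q^{C_1}/\eta\rceil$ uses $T^{O(1)}$ arithmetic operations, and on every sequence,*
$$\mathcal L(\mathrm{LDM})\le\mathcal L(\mathbf s)+\frac{2000\,\eta T}{d}\qquad\text{for all }\mathbf s\in\mathcal S_B. \tag{3}$$

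The proof is in Appendix A. The excess in (3) depends on neither $k$ nor $B$, and the exponent of the running time is absolute. The bound $B$ may be as large as a small power of $T$.

**Corollary 2** *Let $\eta=T^{-1/2}$. For every $\epsilon\in(0,1]$ and $B\ge1$, a polynomial-time algorithm satisfies, on every sequence,*
$$\mathcal L(\mathcal A)\le\inf_{\mathbf s\in\mathcal S_B}\mathcal L(\mathbf s)+\epsilon\sqrt T+B^{O(1)}(2k\log T)^{O(1/\epsilon)}.$$
*If $T=k^D$ with $D\ge8C$ and $\max\{B,\log T\}\le k$, then excess $O(\sqrt T/D)$ is attained.*

For the first claim, take $d=\lceil2000/\epsilon\rceil$. If $\sqrt T<Q^C$, predict $1/2$ instead, at total cost at most $T<Q^{2C}$. For the second, note that $Q\le k^{4d}$ and take $d=\lfloor D/(8C)\rfloor$.

In particular, the excess is $o(\sqrt T)$ as $D\to\infty$. The complete mixture becomes polynomial in $T$ only when $T=2^{\Omega(k)}$.

## 5. Lower Bounds for Efficient Mixtures

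### 5.1 Selectors as Inputs to Programs

Let $\mathbf z\in\{0,1\}^m$. A *gate* $(l,\mathbf q,\pi)$ consists of an index $l\le m$, a unit vector $\mathbf q\in\mathbb R^2$, and a map $\pi:\{0,1\}\to\{\pm1\}$. It multiplies the $\mathbf q$-component of a vector in $\mathbb R^2$ by $\pi(z_l)$. A *program* is a sequence of gates. It *computes* $\chi(\mathbf z)\in\{\pm1\}$ if it maps $(1,0)$ to $\chi(\mathbf z)(1,0)$.

Define the *gain* $\mathcal G(\cdot)\triangleq T\log2-\mathcal L(\cdot)$. Let $\mathcal G^*$ be the largest gain of a binary selector. If $\eta\le T^{-1/2}$, we restrict this maximum to $\mathcal S_1$. For such steps, the lower bounds therefore hold even against the comparators of Theorem 1.

**Proposition 3** *There are absolute constants $c,C'>0$ with the following property. Let $k\ge4m+4$ and $\eta T\ge C'mn^2$. There are $\gamma\ge c$, an integer $J\in[c\eta T/n^2,T]$, and a randomized polynomial-time generator of data sequences with at most eight nonzero features per example. It receives $J$ programs of $n$ gates, computing $\chi_1,\dots,\chi_J$, and signs $\xi_1,\dots,\xi_J$. It does not receive $\mathbf z$. Moreover:*

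*(a) For every $\mathbf z$, $\ \mathbb E\,\mathcal G^*\ge\gamma\big(\sum_j\xi_j\chi_j(\mathbf z)-J/4\big)$.*

*(b) If the $\xi_j$ are independent fair signs, each label is a fair coin, independent of the past data and of the current features.*

*(c) The generator reads its input once, in the order: program 1, $\xi_1$, program 2, $\xi_2$, and so on. Just before reading $\xi_j$, its state has $O(m\log T)$ bits.*

The construction is in Appendix B. Its examples are orthogonal to the accumulated gradient, so a run predicts exactly $1/2$ until a small signal is injected. Slowly rotating examples then carry the signal through the gates.

### 5.2 Loss for Polynomial-Time Algorithms

**Noisy XOR assumption.** Draw $\mathbf z\in\{0,1\}^m$ uniformly. A *planted* sample is a uniform $n$-subset $I\subseteq[m]$ together with the sign $(-1)^{\sum_{l\in I}z_l}$, flipped with probability $1/4$. A *null* sample has a fair sign instead. The assumption is that there is $\delta>0$ such that, for every large constant $n$, polynomial-time algorithms given $m^{\delta n}$ samples have distinguishing advantage $o(1)$.

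Assumptions of this kind go back to Feige (2002) and Alekhnovich (2003). Known efficient algorithms need about $m^{n/2}$ samples (see Feldman et al., 2018).

**Theorem 4** *Under the noisy XOR assumption, there is $c_\delta>0$ such that the following holds for every large integer $D$. Let $T=k^D$, and let $\eta=T^{-\alpha}$ for a fixed rational $\alpha\in[0,1/2]$. Every randomized polynomial-time algorithm has, for all large $k$,*
$$\mathcal E(\mathcal A)\ge c_\delta\,\eta T/D^2.$$

With Corollary 2, the optimal polynomial-time excess against $\mathcal S_1$ at $\eta=T^{-1/2}$ lies between orders $\sqrt T/D^2$ and $\sqrt T/D$. For $\eta=1$, the excess over the best subset is linear in $T$.

### 5.3 Loss for Memory-Bounded Algorithms

An $M$-bit algorithm keeps $M\ge1$ bits between rounds. It knows $t$, and may use fresh randomness and unlimited computation.

**Theorem 5** *For every $\epsilon\in(0,1)$ there is $C_\epsilon$ such that, if $T\ge C_\epsilon$, $k\ge C_\epsilon\log T$ and $\eta T^{1-\epsilon}\ge M^2$, every $M$-bit algorithm has*
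$$\mathcal E(\mathcal A)\ge\eta T^{1-\epsilon}/M^2.$$

Take $\eta=T^{-1/2}$, $\epsilon=1/10$ and $T=\lfloor e^{k/C_\epsilon}\rfloor$. An excess polynomial in $k$ then requires $M=2^{\Omega(k)}$. Theorems 4 and 5 are proved in Appendix C.

## 6. Conclusions

The loss of SGD on the best feature subset can be matched in polynomial time, up to a vanishing fraction of its regret bound. Under the noisy XOR assumption, that fraction can vanish only as an inverse power of $\log T/\log k$. The much stronger guarantee of the complete mixture requires exponential memory.

We have not determined the power, which lies between one and two. Theorem 1 treats constant step sizes, $\ell_1$-bounded features and runs with bounded log-odds. Algorithm 1 is polynomial but not practical.

## References

Y. Aharonov and M. Vardi. Meaning of an individual "Feynman path". *Physical Review D*, 21, 1980.

M. Alekhnovich. More on average case vs approximation complexity. In *FOCS*, 2003.

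O. Anava, E. Hazan, S. Mannor, and O. Shamir. Online learning for time series prediction. In *COLT*, 2013.

D. Baby and Y.-X. Wang. Optimal dynamic regret in exp-concave online learning. In *COLT*, 2021.

A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.

A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sciences*, 2, 2009.

V. Chatziafratis, T. Roughgarden, and J. R. Wang. On the computational power of online gradient descent. In *COLT*, 2019.

U. Feige. Relations between average case complexity and approximation complexity. In *STOC*, 2002.

V. Feldman, W. Perkins, and S. Vempala. On the complexity of random satisfiability problems with planted solutions. *SIAM J. Computing*, 47, 2018.

D. P. Foster, S. Kale, and H. Karloff. Online sparse linear regression. In *COLT*, 2016.

D. J. Foster, S. Kale, H. Luo, M. Mohri, and K. Sridharan. Logistic regression: The importance of being improper. In *COLT*, 2018.

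S. Garg, P. K. Kothari, and R. Raz. Time-space tradeoffs for distinguishing distributions and applications to security of Goldreich's PRG. arXiv:2002.07235, 2020.

D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, and R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. In *STOC*, 2007.

P. D. Grünwald. *The Minimum Description Length Principle*. MIT Press, 2007.

W. Han, A. Rakhlin, and K. Sridharan. Competing with strategies. In *COLT*, 2013.

E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69, 2007.

W. M. Koolen, T. van Erven, and P. D. Grünwald. Learning the learning rate for prediction with expert advice. In *NIPS*, 2014.

L. Ljung and T. Söderström. *Theory and Practice of Recursive Identification*. MIT Press, 1983.

H. Luo, A. Agarwal, N. Cesa-Bianchi, and J. Langford. Efficient second order online learning by sketching. In *NIPS*, 2016.

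M. Möttönen, J. J. Vartiainen, V. Bergholm, and M. M. Salomaa. Quantum circuits for general multiqubit gates. *Physical Review Letters*, 93, 2004.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

J. Rissanen. Universal coding, information, prediction, and estimation. *IEEE Trans. Inf. Theory*, 30, 1984.

G. I. Shamir. Minimum description length (MDL) regularization for online learning. *JMLR Workshop and Conference Proceedings*, 44:260–276, 2015.

R. S. Sutton. Adapting bias by gradient descent: An incremental version of delta-bar-delta. In *AAAI*, 1992.

V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. In *AISTATS*, 2005.

W. Zhang, W. Gao, Y. Ye, and M. Udell. Stochastic gradient methods with online scaling. arXiv:2609.11751, 2026.

## Appendix A - Proof of Theorem 1

Put $\tau=\eta N\in[Q^{C_1},2Q^{C_1}]$. The notation $\tilde O$ hides factors $Q^{O(1)}$, with exponents independent of $C_1$ and $C$. We choose $C_1$ large, and then $C$ much larger. In particular, $1\le\tau\le1/\eta$ and $N\le T$. A shorter final epoch obeys the same bounds as the others.

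**Lemma 6** *For every $\mathbf s\in[0,1]^k$:*

*(i) $\|HFH\|_F^2\le300\,\tau/d$;*

*(ii) $\|HFH\|=\tilde O(1)$;*

*(iii) all entries of $\Lambda$ and $F$ are $\tilde O(\eta\tau)$.*

**Proof.** Write $\bar K=HKH$. The columns of $V$ have disjoint supports and norm at most one, so $\|V\|\le1$. Row $u$ of $U$ and column $u$ of $\bar K$ have norm at most $\sqrt{h_u\eta\tau}$.

The matrix $\bar K+\bar K^\top$ is the positive semidefinite matrix $\eta HA\,\mathrm{Diag}(\mathbf s)A^\top H$ with its diagonal removed, and that diagonal is at most one. So $\mathbf v^\top(I+\bar K)\mathbf v\ge\|\mathbf v\|^2/2$, which gives $\|(I+\bar K)^{-1}\|\le2$.

*(i)* Let $\Sigma=(I+\bar K)(I+\bar K)^\top+d^{-2}UU^\top$. On $\mathcal Z$, row $t$ contributes $R_t\Sigma R_t^\top-1$ to $\Gamma$. If $\lambda_t$ is the minimum of this contribution, then $1+\lambda_t$ is the $t$th Cholesky pivot of $\Sigma$. Taking $R=I$ shows that $0\le\lambda_t\le2\|U_t\|^2\le1$. Since $\det(I+\bar K)=1$,
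$$\Gamma^*\triangleq\min_{\mathcal Z}\Gamma\le2\sum_t\log(1+\lambda_t)=2\log\det\Sigma\le2\log\det(I+4d^{-2}U^\top U).$$

Let $U^{(i)}$ consist of the columns $(u,i)$, $u\le N$. All minors of the matrix $(1[u<t])$ lie in $\{0,\pm1\}$. So the squared minor of $U^{(i)}$ with rows $P$ and columns $P'$ is at most $\prod_{t\in P}\eta|a_{ti}|\prod_{u\in P'}\eta|a_{ui}|$. Fischer's inequality and the Cauchy–Binet formula give
$$\det(I+4d^{-2}U^\top U)\le\prod_i\det\big(I+4d^{-2}U^{(i)\top}U^{(i)}\big)\le\prod_{i,t}\Big(1+\frac{2\eta|a_{ti}|}d\Big)^2\le e^{4\tau/d}.$$
Hence $\Gamma^*\le8\tau/d$.

Let $Z^*=[R^*,W^*]$ be the minimizer. Since $\Pi$ is nonexpansive and $I-R^*=E(Z^*)+W^*V$,
$$\|Z_0-Z^*\|_F^2\le\|I-R^*\|_F^2+\|W^*\|_F^2\le3d^2\Gamma^*.$$
For a convex function with $L$-Lipschitz gradient on a closed convex set, FISTA has error at most $2L\|Z_0-Z^*\|_F^2/(d+1)^2$ after $d$ steps (Beck, 2017, Theorem 10.34). Here $L=6$ is valid. Therefore $\Gamma(Z_d)\le37\,\Gamma^*\le300\,\tau/d$.

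*(ii)* Let $I+UU^\top=XX^\top$ be the Cholesky factorization. The matrix $O=X^{-1}[I,U]$ has orthonormal rows. The points of $\mathcal Z$ are $(RX)O$, where $RX$ ranges over the lower triangular matrices with the same diagonal as $X$. Thus
$$\Pi Z=\big(\mathrm{diag}\,X+\mathrm{tril}(ZO^\top)\big)O,$$
where tril keeps the strictly lower triangle. We have $X_{tt}^2\le2$. Splitting the triangle into dyadic blocks shows that tril multiplies operator norms by at most $\lceil\log_2N\rceil$. By induction on (2), $\|Z_d\|\le O(\log T)^{d+1}$, which gives (ii).

*(iii)* The projection acts row by row, is nonexpansive, and fixes $[I,U]$. By induction, every point $Z$ arising in (2), before or after projection, satisfies
$$\|(Z-[I,0])_t\|\le2^{O(d)}\sqrt{h_t\eta\tau}.$$
Fix $u<t$ and let $\delta=2^{O(d)}\eta\tau\sqrt{h_th_u}$. We track the entry $R_{tu}$.

- At $Z_j$ and $\hat Z_j$, the identity $E=I-R-\bar K-(R-I)\bar K$ gives $|E_{tu}|\le|R_{tu}|+\delta$.
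- A gradient step adds $E_{tu}/3$ to $R_{tu}$.
- If $[R,W]=\Pi[R',W']$, the first-order condition reads $R_{tu}-R'_{tu}=(W'-W)_t\cdot U_u$. This is at most $\delta$ in absolute value.

A second induction bounds $|R_{tu}|$ and $|E_{tu}|$ at $Z_d$ by $2^{O(d)}\delta$. Dividing by $\sqrt{h_th_u}$ gives (iii). □

**Lemma 7** *There is $\Xi=\tilde O(1)$ with the following property. Fix a test, a time $t_1$, and $\mathbf v^*$ with $\|\mathbf v^*\|\le G$. If $f_t=\mathbf v^*\cdot\Phi_t(p_t)$ satisfies $|f_t|\le1/2$ for all $t\le t_1$, then*
$$\sum_{t\le t_1}\big(r_tf_t-r_t^2f_t^2\big)\le\Xi. \tag{4}$$

**Proof.** By Step 4, the total wealth grows by a factor of at most $1+1/T$ per round, so it never exceeds $5eT$. Let $q(x)=x-x^2$. Since $q(x)\le\log(1+x)$ for $|x|\le1/2$, we get $\sum_{t\le t_1} q(\zeta_t)\le\log(5eT)$.

The projection in Step 5 does not increase $\|\mathbf v-\mathbf v^*\|_M^2$, and it leaves $\mathbf v\cdot\Phi=b(p_t)$. Expanding the square, Steps 6–7 change this quantity by
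$$-2\big[q(r_tf_t)-q(\zeta_t)\big]+(1-2\zeta_t)^2r_t^2\,\Phi^\top M_{\rm new}^{-1}\Phi.$$
The last term is at most $2\log(\det M_{\rm new}/\det M_{\rm old})$. The dimension is at most $(2k+1)^{4d+2}$, so summing gives (4) with
$$\Xi=\log(5eT)+\tfrac12+(2k+1)^{4d+2}\log(1+2TG^4).\qquad\square$$

The same calculation with $\mathbf v^*=\mathbf 0$ gives $\|\mathbf v\|\le G\sqrt{2\Xi}$. So the bisection takes $\tilde O(1)$ steps, and the whole algorithm uses $(TQ)^{O(1)}=T^{O(1)}$ operations.

We apply (4) with $\mathbf v^*$ equal to the vector of monomials in $(\mathbf s,\mathbf c)$, times a scalar of size at most $T$. Since $\|\mathbf c\|_1\le T$, its norm is at most $G$. Two consequences follow.

First, suppose a test's values $f_t$ are bounded by $b\ge1/T$ and vanish outside $T_1$ rounds. Then every partial sum satisfies
$$\Big|\sum_tr_tf_t\Big|\le2b\sqrt{T_1\Xi}. \tag{5}$$
This is trivial if $T_1\le4\Xi$. Otherwise, scale by $\pm\sqrt{\Xi/T_1}/b$.

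Second, let $f_t=\lambda\phi_t$ with $0<\lambda\le1$ and $|f_t|\le1/2$. Use the identity $r_t^2=h_t+(1-2p_t)r_t$, and apply (4) to $(1-2p_t)f_t^2$. This gives $\sum r_t^2f_t^2\le\sum h_tf_t^2+\frac14\sum r_t^2f_t^2+\Xi$. Applying (4) to $f_t$ now yields
$$\sum_tr_t\phi_t\le2\lambda\sum_th_t\phi_t^2+3\Xi/\lambda. \tag{6}$$

**The loss in one epoch.** Fix $\mathbf s\in\mathcal S_B$, and let $\mathbf c$ be its weights at the start of the epoch. With $\Psi(\theta)=\log(1+e^\theta)$, define
$$\Delta_t=\theta_t-\hat\theta_t,\qquad\beta_t=\Psi(\theta_t)-\Psi(\hat\theta_t)-p_t\Delta_t,\qquad\rho_t=\sigma(\theta_t)-p_t-h_t\Delta_t.$$
Put $\beta=\sum_t\beta_t$. The excess loss in the epoch is exactly $\mathbf r\cdot\boldsymbol\Delta-\beta$.

Since $|\sigma''|\le\sigma'$, Taylor's formula with integral remainder gives
$$|\rho_t|\le\beta_t,\qquad\beta_t\ge h_t\big(e^{-|\Delta_t|}-1+|\Delta_t|\big)\ge\frac{h_t\Delta_t^2}{2+|\Delta_t|}. \tag{7}$$
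Also $|\Delta_t|\le B+\log T$, so $\|H\boldsymbol\Delta\|^2=\tilde O(\beta)$.

By (1), $(I+KH^2)\boldsymbol\Delta=A\mathbf c+K\mathbf r-\hat{\boldsymbol\theta}-K\boldsymbol\rho$. Multiplying by $I-\Lambda H^2$ gives
$$\boldsymbol\Delta=\boldsymbol\phi+FH^2\boldsymbol\Delta+(F-\Lambda)\boldsymbol\rho. \tag{8}$$
We bound the inner product of $\mathbf r$ with each term, starting from the last.

*Third term.* By (T2), (5) and Lemma 6(iii), the entries of $F^\top\mathbf r$ and $\Lambda^\top\mathbf r$, and all their partial sums, are
$$\tilde O\big(\sqrt\eta\,\tau^{3/2}\big)\le1/16. \tag{9}$$
So this term contributes at most $\beta/8$.

*Second term.* Put $\mathbf z=F^\top\mathbf r$. The contribution is $\sum_uh_uz_u\Delta_u$. If $|\Delta_u|\le1$, then (7) gives
$$h_uz_u\Delta_u\le3h_uz_u^2+h_u\Delta_u^2/12\le3h_uz_u^2+\beta_u/4.$$
Otherwise $h_u|\Delta_u|\le3\beta_u$, and (9) gives $h_uz_u\Delta_u\le\beta_u/4$. The total is at most $3\|H\mathbf z\|^2+\beta/4$.

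*First term.* By Lemma 6(iii), the entries of $FH^2\boldsymbol\Delta$ are $\tilde O(\sqrt{\eta\tau^3\beta})$, and those of $(F-\Lambda)\boldsymbol\rho$ are $\tilde O(\eta\tau\beta)$. By Lemma 6(ii), $\|HFH^2\boldsymbol\Delta\|^2=\tilde O(\beta)$. Solving (8) for $\boldsymbol\phi$, there is $b$ with $1\le b=\tilde O(1+\eta\tau^3\beta)$ such that
$$\max_t|\phi_t|\le b,\qquad\|H\boldsymbol\phi\|^2\le b\beta.$$
For $C$ large, (6) with $\lambda=1/(8b)$ gives
$$\mathbf r\cdot\boldsymbol\phi\le\beta/4+24b\,\Xi\le\beta/2+\tilde O(1).$$

The multiples of $\beta$ sum to $7\beta/8$. The excess loss in the epoch is therefore at most $3\|H\mathbf z\|^2+\tilde O(1)$.

**Summing over epochs.** Expanding each $z_u^2$ and using $r_t^2=h_t+(1-2p_t)r_t$ gives
$$\|H\mathbf z\|^2=\|HFH\|_F^2+\sum_tr_t\psi_t.$$
By (9) and Lemma 6(iii), $|\psi_t|=\tilde O(\sqrt\eta\,\tau^{7/2})$. Apply (5) to (T3) over all $T$ rounds, and Lemma 6(i) to each of the at most $2\eta T/\tau$ epochs:
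$$\mathcal L(\mathrm{LDM})-\mathcal L(\mathbf s)\le\frac{1800\,\eta T}d+\tilde O\Big(\frac{\eta T}\tau\Big)+\tilde O\big(\tau^{7/2}\sqrt{\eta T}\big).$$
Since $d\le Q$, the second term is at most $\eta T/d$ for large $C_1$. So is the third for large $C$. □

## Appendix B - Proof of Proposition 3

Notation is local to this appendix. Let $\epsilon$ be a small absolute constant, and choose $C'$ large in terms of $\epsilon$. Constants in $O(\cdot)$ do not depend on $\epsilon$. Put
$$\iota=\epsilon\sqrt\eta,\qquad N_1=\lceil2240\,n/(\epsilon\eta)\rceil.$$
Let $N_2$ be the largest odd integer with $(N_2-1)\eta\le\epsilon$, so that $N_2>\epsilon/(2\eta)$. A block has $N_3=2nN_1+N_2$ rounds, and $J=\lfloor T/(3N_3)\rfloor\le\eta T$. Write $\varepsilon_t=2y_t-1$.

### B.1 The Generator

Group $4m+4$ features into pairs, each identified with $\mathbb C$. There are two *work* pairs, and pairs $(l,0),(l,1)$ for each $l\le m$. The selector $\mathbf s(\mathbf z)$ keeps the work pairs and the pairs $(l,z_l)$. Index these by an orthonormal basis $\mathbf f_1,\mathbf f_2,\mathbf g_1,\dots,\mathbf g_m$ of $\mathbb R^{m+2}$. Gates act on the span of $\mathbf f_1,\mathbf f_2$.

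For each pair $P$, the generator keeps an *anchor* $w_P\in\mathbb C$, initially $0$, and an *orientation* $o_P$, initially $1$. Let $u_P=w_P/|w_P|$, with $u_P=1$ if $w_P=0$.

A *probe* is a unit vector $\mathbf b\in\mathbb R^{m+2}$ involving at most one $\mathbf g_l$. It produces an example and an anchor update,
$$a_P=\tfrac14\,b_P\,o_P\,\mathrm i\,u_P,\qquad w_P\leftarrow w_P+\tfrac\eta2\,\varepsilon_t\,a_P.$$
Both pairs $(l,0),(l,1)$ use the $\mathbf g_l$-coordinate of $\mathbf b$. The example has at most eight nonzero entries and Euclidean norm at most $\sqrt2/4$. So its $\ell_1$ norm is at most one.

Labels are fair coins unless specified otherwise. A warm-up probes $\mathbf f_1$ for $\lceil T/4\rceil$ rounds, and every other basis vector for $\lfloor T/(4m+4)\rfloor$ rounds. Then come $J$ blocks. Any remaining examples are zero. Block $j$ has three stages.

1. **Injection.** Draw a fair sign $\omega_j$. In the first work pair, set $w_1\leftarrow w_1-\omega_j\iota\,\mathrm i\,u_1$.
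2. **Gates.** For each gate $(l,\mathbf q,\pi)$ of program $j$, probe $-\sin\alpha\,\mathbf q+\cos\alpha\,\mathbf g_l$ as $\alpha$ rises from $0$ to a right angle in $N_1$ equal steps. Multiply $o_{(l,0)}$ by $\pi(0)$ and $o_{(l,1)}$ by $\pi(1)$. Then probe as $\alpha$ returns to $0$ in $N_1$ equal steps.
3. **Read-out.** Probe $\mathbf f_1$ for $N_2$ rounds, with labels uniform subject to having majority $\omega_j\xi_j$.

If the $\xi_j$ are fair, all labels and all $\omega_j$ are independent fair signs. This proves (b). In that case every predictor has $\mathbb E\,e^{\mathcal G}\le1$, the no-hypercompression inequality (see Grünwald, 2007). For any *fixed* signs, it follows that $\mathbb E\,e^{\mathcal G}\le2^J$, and hence
$$\mathbb E\,(\mathcal G-J)_+\le1. \tag{10}$$

From now on, fix $\mathbf z$, the programs and the signs. We use an equivalent description of the law: all labels are independent fair coins, and $\omega_j=\xi_j\,\mathrm{sgn}\,S_j$, where $S_j$ is the sum of the read-out signs $\varepsilon_t$ in block $j$.

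### B.2 The Run in a Moving Frame

Every anchor update is orthogonal to the anchor. So the radii $|w_P|$ are deterministic and nondecreasing. After the warm-up,
$$|w_1|^2\ge\eta^2T/256,\qquad|w_P|^2=\Omega(\eta^2T/m)\ \text{ for all }P.$$

On selected pairs, write the run's weights as $x_P=w_P+(\mathrm{Re}\,e_P+\mathrm i\,o_P\,\mathrm{Im}\,e_P)\,u_P$. This defines $\mathbf e\in\mathbb C^{m+2}$. Since $a_P\perp w_P$, a probe has $\theta_t=\frac14\mathbf b\cdot\mathrm{Im}\,\mathbf e$. With $\lambda(\theta)=\sigma(\theta)-\frac12$, update (1) becomes
$$\mathbf e\leftarrow\mathcal R_t\big(\mathbf e-\tfrac\eta4\lambda(\theta_t)\,\mathrm i\,\mathbf b\big). \tag{11}$$
Here $\mathcal R_t$ rotates coordinate $P$ by the angle $-\varepsilon_t\varphi_P$, where $\tan\varphi_P=\eta b_P/(8|w_P|)$. During the warm-up, $\mathbf e=\mathbf 0$. After it, $\varphi_P^2=O(m/T)$.

An orientation change multiplies the $\mathbf g_l$-coordinate of $\mathrm{Im}\,\mathbf e$ by $\pi(z_l)$. An injection acts by
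$$e_1\leftarrow\exp(\mathrm i\omega_j\varphi)\,(e_1+\mathrm i\omega_j\iota),\qquad\tan\varphi=\iota/|w_1|.$$
The gain of the run is
$$\mathcal G(\mathbf s(\mathbf z))=\tfrac12\sum_t\varepsilon_t\theta_t-\sum_t\log\cosh(\theta_t/2). \tag{12}$$

A probe decreases $\|\mathbf e\|^2$ by $2\eta\lambda\theta_t-\eta^2\lambda^2/16$, where $\lambda=\lambda(\theta_t)$. This is at least $\eta\lambda\theta_t\ge\eta\log\cosh(\theta_t/2)$, by convexity. An injection increases $\|\mathbf e\|^2$ by $\iota^2+2\omega_j\iota\,\mathrm{Im}\,e_1$, and $\omega_j$ is a fair sign independent of earlier blocks. Therefore
$$\mathbb E\|\mathbf e\|^2\le J\iota^2\ \text{ at all times},\qquad\mathbb E\sum_t\log\cosh(\theta_t/2)\le\epsilon^2J. \tag{13}$$

### B.3 Transport of the Signal

The next estimate is a real-valued form of dragging a state by slowly changing measurements (Aharonov and Vardi, 1980).

Let an orthonormal frame $(\mathbf v_t,\mathbf b_t)$ of a plane turn through a right angle in $N_1$ steps of angle $\vartheta$. Let $\mathbf y_0=\mathbf v_0$ and $\mathbf y_t=(I-g_t\mathbf b_t\mathbf b_t^\top)\mathbf y_{t-1}$, with all $g_t\in[g,1]$. Then
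$$|\mathbf y_t\cdot\mathbf b_t|\le(1-g)\big(|\mathbf y_{t-1}\cdot\mathbf b_{t-1}|+\vartheta\big),$$
so $|\mathbf y_t\cdot\mathbf b_t|\le\vartheta/g$. Consequently $\mathbf y_t\cdot\mathbf v_t$ changes by at most $2\vartheta^2/g$ per step, and
$$\|\mathbf y_{N_1}-\mathbf v_{N_1}\|\le7/(gN_1). \tag{14}$$

Fix block $j$. Let $\mathbf e^\pm$ and $\theta_t^\pm$ be obtained by forcing $\omega_j=\pm1$ while keeping all labels. At round $t$, they depend only on earlier labels. By (11), $\boldsymbol\delta=(\mathbf e^+-\mathbf e^-)/2$ evolves as
$$\boldsymbol\delta\leftarrow\mathcal R_t\big(\boldsymbol\delta-g_t(\mathbf b\cdot\mathrm{Im}\,\boldsymbol\delta)\,\mathrm i\,\mathbf b\big),$$
where $g_t$ is $\eta/16$ times the mean of $\sigma'$ between $\theta_t^-$ and $\theta_t^+$. It starts at $\boldsymbol\delta_0=\mathrm i(e_1\sin\varphi+\iota\cos\varphi)\mathbf f_1$. By (13) and $J\le\eta T$,
$$\mathbb E\|\boldsymbol\delta_0-\mathrm i\iota\mathbf f_1\|^2\le\frac{2\iota^2(J+1)\iota^2}{|w_1|^2}=O(\epsilon^2\iota^2).$$

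Let $\boldsymbol\delta'$ start at $\mathrm i\iota\mathbf f_1$ and undergo the same contractions and orientation changes, but no rotations. The shared operations do not increase $\|\boldsymbol\delta-\boldsymbol\delta'\|$. Averaged over $\varepsilon_t$, the rotation $\mathcal R_t$ equals $\mathrm{Diag}(\cos\varphi_P)$. So each round adds at most $\max_P\varphi_P^2\cdot\iota\,\mathbb E\|\boldsymbol\delta_0\|$ to $\mathbb E\|\boldsymbol\delta-\boldsymbol\delta'\|^2$. For large $C'$ we have $mN_3/T\le\epsilon^2$. Hence, throughout the block,
$$\mathbb E\|\boldsymbol\delta-\boldsymbol\delta'\|^2=O(\epsilon^2\iota^2). \tag{15}$$

Call the block *bad* if some $|\theta_t^\pm|$ in it exceeds $2$, and let $P_j$ be the probability of this. Since $|\theta_t^+-\theta_t^-|\le\|\boldsymbol\delta_0\|/2$, a bad block has either $\|\boldsymbol\delta_0\|>2$ or an actual value $|\theta_t|>1$. Markov's inequality and (13) give $\sum_jP_j=O(\epsilon^2J)$.

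In a block that is not bad, $g_t\ge\eta\sigma'(2)/16\ge\eta/160$. By (14), the first half of a gate moves the $\mathbf q$-component of $\mathrm{Im}\,\boldsymbol\delta'$ to $\mathbf g_l$. There it is multiplied by $\pi(z_l)$, and the second half moves it back. The other work component is untouched. All these maps are linear and nonexpansive, so the $2n$ transport errors add up to at most $\epsilon\iota$. The read-out causes a further change of at most $\epsilon\iota$ before its last round.

Thus $\boldsymbol\delta'$ stays within $2\epsilon\iota$ of $\mathrm i\chi_j(\mathbf z)\iota\mathbf f_1$ during the read-out. In a bad block it is within $2\iota$. Together with (15), the quantity $\theta'_t=(\theta^+_t-\theta^-_t)/2$ satisfies, in every read-out round,
$$\mathbb E\big(\theta_t'-\chi_j(\mathbf z)\iota/4\big)^2=O\big(\iota^2(\epsilon^2+P_j)\big). \tag{16}$$

### B.4 The Gain

Outside read-outs, $\varepsilon_t$ is independent of $\theta_t$, so $\mathbb E\,\varepsilon_t\theta_t=0$. In a read-out, $\theta_t=\frac12(\theta_t^++\theta_t^-)+\omega_j\theta_t'$, and the first summand is independent of $\varepsilon_t$. By Cauchy–Schwarz, orthogonality of martingale differences, and (16),
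$$\mathbb E\sum_{t\in\text{block }j}\varepsilon_t\theta_t\ge\frac\iota4\,\xi_j\chi_j(\mathbf z)\,\mathbb E|S_j|-O\Big(\iota\sqrt{N_2(\epsilon^2+P_j)}\Big).$$
Set $\gamma=\iota\,\mathbb E|S_j|/8$. Then $\gamma=\Theta(\iota\sqrt{N_2})=\Omega(\epsilon^{3/2})$. Summing over blocks, and using (12) and (13),
$$\mathbb E\,\mathcal G(\mathbf s(\mathbf z))\ge\gamma\Big(\sum_j\xi_j\chi_j(\mathbf z)-O(\sqrt\epsilon)\,J\Big). \tag{17}$$

**Bounded log-odds.** Suppose $\eta\le T^{-1/2}$. The value of $\|\mathbf e\|^2$ just after injection $j$, plus $(J-j)\iota^2$, is a nonnegative supermartingale in $j$. Between injections, $\|\mathbf e\|$ does not increase. Hence $\max_t|\theta_t|\le1/2$ except with probability $J\iota^2/4\le\epsilon^2$. On the exceptional event, use the selector $\mathbf 0$, whose gain is zero. By (10), this lowers (17) by at most $\epsilon^2J+1$.

**Finite precision.** Store $|w_P|^2$ and $\arg w_P$ to accuracy $T^{-C''}$, and round the examples toward zero to the same accuracy. Nonzero radii are at least $\eta/8\ge1/(8T)$, so the examples change by at most $T^{O(1)-C''}$. The map $\mathbf x_t\mapsto\mathbf x_{t+1}$ is nonexpansive on the selected coordinates, and $\|\mathbf x_t\|\le T$. For a large constant $C''$, each $\theta_t$ therefore changes by at most $1/T$, and the gain by at most one. Property (b) is unaffected, and (c) now holds.

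Choosing $\epsilon$ small and then $C'$ large makes all error terms sum to at most $\gamma J/4$. This proves (a). □

## Appendix C - Proofs of Theorems 4 and 5

**Proof of Theorem 4.** Put $m=\lfloor k/4\rfloor-1$ and $n=\lceil2D/\delta\rceil$. For large $k$, Proposition 3 applies and $J\le T\le m^{\delta n}$. Given samples $(I_j,\xi_j)$, compute the parity on $I_j$ by $n$ gates with $\mathbf q=(1,0)$ and $\pi(z)=(-1)^z$. Run $\mathcal A$ on the generated sequence, and accept if $\mathcal G(\mathcal A)>cJ/16$.

For null samples, (b) gives $\mathbb E\,e^{\mathcal G(\mathcal A)}\le1$. The acceptance probability is at most $e^{-cJ/16}$.

For planted samples, $\mathbb E\,\xi_j\chi_j(\mathbf z)=1/2$, so (a) gives $\mathbb E\,\mathcal G^*\ge cJ/4$. Suppose $\mathbb E[\mathcal G^*-\mathcal G(\mathcal A)]<cJ/8$. Then $\mathbb E\,\mathcal G(\mathcal A)\ge cJ/8$. On the other hand, (10) gives
$$\mathbb E\,\mathcal G(\mathcal A)\le cJ/16+J\Pr(\text{accept})+1.$$
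So the acceptance probability is at least $c/16-1/J$. By the assumption, this can happen for only finitely many $k$. For all other large $k$, the excess is at least $cJ/8=\Omega(\delta^2\eta T/D^2)$. □

**Proof of Theorem 5.** *Programs for tables.* For any $\alpha:\{0,1\}^b\to\mathbb R$, some program with $4\cdot2^b-2$ gates rotates the plane by $\alpha(\mathbf z)$. This is the construction of Möttönen et al. (2004). For $b=0$, use two unconditional reflections. Otherwise, write $\alpha=\alpha'+(-1)^{z_b}\alpha''$, where $\alpha',\alpha''$ depend on the first $b-1$ bits. Apply the program for $\alpha'$. Then apply the program for $\alpha''$ between two copies of a reflection that acts only when $z_b=1$. Rotations by zero or a half turn compute any table of signs.

*The instance.* Let $L=2^b\in[MT^{\epsilon/4},2MT^{\epsilon/4})$ and $\nu=\lceil48/\epsilon\rceil$. Put $m=\nu b=O(\epsilon^{-1}\log T)$. Draw $\mathbf z=(\mathbf z_1,\dots,\mathbf z_\nu)$ uniformly, with $\mathbf z_v\in\{0,1\}^b$. For each block, draw independent uniform tables $f_{j,v}:\{0,1\}^b\to\{\pm1\}$, and set
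$$\xi_j=\chi_j(\mathbf z)=\prod_{v\le\nu}f_{j,v}(\mathbf z_v).$$
The programs have $n\le4\nu L$ gates. For large $C_\epsilon$, Proposition 3 applies and gives $\mathbb E\,\mathcal G^*\ge3cJ/4$.

*The learner gains almost nothing.* We use a hybrid argument (cf. Garg et al., 2020) and hypercontractivity (cf. Gavinsky et al., 2007). In hybrid $j$, the signs $\xi_1,\dots,\xi_j$ are replaced by independent fair signs. Hybrids $j-1$ and $j$ agree until $\xi_j$ is read, and everything up to then is independent of $\mathbf z$.

Let $\Theta$ be the joint state of the learner and the generator at that moment. It has $M'=M+O(m\log T)\le MT^{\epsilon/8}$ bits. In both hybrids, the future is produced from $(\Theta,\mathbf z,\xi_j)$ by the same channel. The total variation distance between the two futures is therefore at most
$$\tfrac12\,\mathbb E\,\big|\mathbb E[\chi_j(\mathbf z)\mid\Theta,\mathbf z]\big|.$$

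For each value $\theta$ of $\Theta$, let $c_\theta(\mathbf z)\in\{\pm1\}$ be the sign of the inner expectation. Put $X_\theta=L^{-\nu}\sum_{\mathbf z}c_\theta(\mathbf z)\chi_j(\mathbf z)$. This is a polynomial of degree $\nu$ in the table entries, with $\|X_\theta\|_2=L^{-\nu/2}$. A polynomial of degree $\nu$ in fair signs satisfies $\|X\|_q\le(q-1)^{\nu/2}\|X\|_2$ for $q\ge2$ (O'Donnell, 2014, Theorem 9.21). With $q=M'$, the distance is at most
$$\tfrac12\,\mathbb E\,X_\Theta\le\tfrac12\Big(\sum_\theta\mathbb E|X_\theta|^{M'}\Big)^{1/M'}\le(M'/L)^{\nu/2}\le T^{-3}.$$

Summing over hybrids, the law of (memory, $\mathbf a_t,y_t$) in each round is within $T^{-2}$ of its law in hybrid $J$. There, by (b), $y_t$ is an independent fair coin. So every guess of $y_t$ from the memory and $\mathbf a_t$ errs with probability at least $\frac12-T^{-2}$.

Expected log loss is at least conditional entropy, and the binary entropy of $p$ is at least $2\log2\cdot\min\{p,1-p\}$. The expected loss per round is thus at least $(1-2T^{-2})\log2$, and $\mathbb E\,\mathcal G(\mathcal A)\le1$. Hence, for large $C_\epsilon$,
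$$\mathcal E(\mathcal A)\ge\frac{3cJ}4-1=\Omega\Big(\frac{\eta T^{1-\epsilon/2}}{\nu^2M^2}\Big)\ge\frac{\eta T^{1-\epsilon}}{M^2}.\qquad\square$$
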